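\documentclass[aps,a4paper,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\result}[2]{\medskip\noindent{\bf Result #1.} {\it #2}\medskip}

\begin{document}

\title{An inhibitory threshold for the storage of static patterns
in a network of competing synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The synaptic network of Luck and Mehta forgets its mean synaptic strength
as a power law at criticality, in the same way whether it is excitatory or
inhibitory. We ask whether it can remember which neurons were stimulated.
We apply its linear response law, of slope $\eps$, to each neuron separately,
and assume that the spontaneous rates are positive and that competition does
not favour potentiation. In the thermodynamic limit, a pattern which fades
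does so exponentially fast, even at a critical or tricritical point. Lasting
storage is governed instead by the threshold
$\eps_\star=-(7+4\sqrt2)/17$. For $\eps\ge\eps_\star$, every stationary state
is uniform, whatever the rates. For every $\eps<\eps_\star$, there is an open
set of rates at which a network of $N$ neurons retains any sufficiently sparse
pattern, and hence a number of bits proportional to $N$, for a time
exponential in $N$. These rates can be chosen so that the excitatory network
with the same mean-field equation erases every pattern in a time independent
of~$N$.
\end{abstract}

\maketitle

\section{Introduction}

A memory has to outlast the synapses which carry it. One way of achieving this
is to give each synapse a hierarchy of hidden states, which produces power-law
forgetting~\cite{fusi,meta}. Another is to let unreliable elements maintain one
another, through rehearsal~\cite{wei} or through the joint dynamics of several
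contacts between two neurons~\cite{fauth}.

Luck and Mehta~\cite{LM} proposed a very economical model of the second kind,
building on~\cite{mahajan} and reviewed in~\cite{review}. Its binary synapses
flip spontaneously, follow Hebb's rule, and imitate the synapses of active
neurons. In a homogeneous network the mean synaptic strength $J$ obeys a closed
equation. It relaxes as $1/t$ on a critical manifold and as $1/\sqrt t$ at a
tricritical point. The slope $\eps$ of the neural response enters this equation
only as $\eps^2$, so that excitation and inhibition appear to be equivalent.
Distributed patterns were not analysed in~\cite{LM}. It was suggested there
that their lifetimes lie between the relaxation time of one synapse and that
of $J$, which would tie long-term memory to criticality.

Here we ask whether this network can remember {\it which} neurons were
stimulated. We work throughout with a local form of the linear response law
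of~\cite{LM}, with positive spontaneous rates, and with competition which does
not favour potentiation, as on the critical manifold studied there.

Criticality turns out to be of little help. In the thermodynamic limit, the
contrast of a pattern either stays bounded away from zero or decays
exponentially. At a critical point the relaxation time of a weak pattern is at
most twice that of a single synapse. What matters is the sign and size of
$\eps$. Non-uniform stationary states exist for some choice of the rates if and
only if
\begin{equation}
\eps<\eps_\star=-\frac{7+4\sqrt2}{17}\approx-0.74452.
\label{star}
\end{equation}
The same threshold governs static patterns in the finite stochastic network.
Below it, for suitable rates, exponentially many sparse patterns have
exponentially long lifetimes, although the relaxation time of $J$ is finite.
The suggested upper bound on lifetimes therefore fails, as does the equivalence
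between excitation and inhibition.

The closest precedents that we know of come from outside neuroscience.
Fern\'andez-Gracia {\it et al.}~\cite{links} found frozen non-uniform states
for a zero-temperature majority rule on the links of a complete graph. Bresler,
Nagaraj and Nichani~\cite{BNN} showed, for the reversible dynamics of an
exponential random graph, that one vertex can keep an anomalous degree for an
exponentially long time. We borrow from them the idea of testing one vertex for
bistability against a uniform background. Our dynamics have no detailed balance
in general, and we treat a positive fraction of anomalous vertices. The main
work, however, lies in the converse, which excludes all non-uniform stationary
states up to the exact threshold~(\ref{star}).

The model is defined in Section~\ref{model}. Section~\ref{mf} deals with the
relaxation of patterns in the thermodynamic limit, and Section~\ref{diagram}
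establishes the threshold. Finite networks are treated in Section~\ref{landf}.
Section~\ref{disc} discusses the results and their limits.

\section{The model}
\label{model}

\subsection{Geometry}

Each pair among $N$ neurons is joined by one synapse, of random orientation.
Set $A_{ij}=1$ if it points from $j$ to $i$, $A_{ij}=-1$ otherwise, and
$A_{ii}=0$. We fix an orientation for which the operator norm of $A$ and the
absolute values of its row sums are at most $N^{2/3}$. This holds with
probability tending to one, by Hoeffding's inequality~\cite{hoeffding} and the
usual net argument. For large $N$, every neuron then has at least $N/3$
incoming synapses.

Let $n_{ij}=n_{ji}$ be $1$ if the synapse between $i$ and $j$ is weak, and $0$
if it is strong. We denote by $u_i$ the fraction of weak synapses among all
those attached to $i$, and by $w_i$ the same fraction among the incoming ones.

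\subsection{Neuronal dynamics}

In~\cite{LM}, the mean activity is taken to be $\eps J$, with $\eps>0$ for
excitatory networks and $\eps<0$ for inhibitory ones. We apply this law to each
neuron, with $J$ replaced by the mean strength $1-2w_i$ of its own inputs.
Neurons are thus independently active with probabilities $p_i=p(w_i)$, and
inactive with probabilities $q_i=q(w_i)$, where
\begin{equation}
p(u)=\tfrac12(1+\eps)-\eps u,\qquad q(u)=1-p(u),\qquad|\eps|\le1.
\label{resp}
\end{equation}
This is our only addition to the model.

\subsection{Synaptic plasticity dynamics}

There are three mechanisms~\cite{LM}. A synapse becomes strong spontaneously at
rate $\Omega$, and weak at rate $\omega$. At rate $\alpha$, it becomes strong
if its two neurons are in the same state, and weak otherwise. Finally, when
exactly one of its neurons is active, it copies a random synapse of that
neuron, at rate $\beta$ if the latter is strong and $\gamma$ if it is weak. With
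\begin{equation}
d_{ij}=p_iq_j+q_ip_j,\qquad H_{ij}=p_iq_ju_i+q_ip_ju_j,
\end{equation}
the total rates of depression and of reinforcement are
\begin{equation}
D=\omega+\alpha d+\gamma H,\qquad R=\Omega+\alpha(1-d)+\beta(d-H).
\label{rates}
\end{equation}
We write $\Lambda=D+R$ and $\kappa=\Omega+\omega+\alpha$, so that
$\kappa\le\Lambda\le\Gamma=\kappa+\gamma$. Our standing assumptions are
\begin{equation}
\Omega,\omega>0,\qquad\alpha,\beta\ge0,\qquad
\delta=\tfrac14(\gamma-\beta)\ge0.
\label{standing}
\end{equation}
The letter $C$ denotes constants which depend only on these parameters.
Derivatives of norms are upper right derivatives.

\section{Mean-field dynamics of patterns}
\label{mf}

\subsection{Rate equations}

Replacing $n_{ij}$ by a number $z_{ij}\in[0,1]$, also in the definitions of
$u_i$ and $w_i$, gives the rate equations
\begin{equation}
\dot z_{ij}=D_{ij}-\Lambda_{ij}z_{ij}.
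\label{finite}
\end{equation}
They will be justified in Section~\ref{lln}. For a pattern unrelated to the
orientations, $w_i$ and $u_i$ coincide as $N\to\infty$. By the thermodynamic
limit we accordingly mean the equation
\begin{equation}
\dot z(x,y)=G\bigl(u(x),u(y),z(x,y)\bigr),\qquad u(x)=\int_0^1z(x,y)\,\dd y,
\label{kernel}
\end{equation}
for a symmetric measurable function $z:[0,1]^2\to[0,1]$, where
\begin{equation}
G(u,v,z)=D-\Lambda z=\omega+\alpha d-\kappa z+4\delta H(1-z)+\beta(H-dz),
\label{G}
\end{equation}
with $d=p(u)q(v)+q(u)p(v)$ and $H=p(u)q(v)u+q(u)p(v)v$. Equations of this type
are known in the theory of dense graphs~\cite{flip}. Our results on finite
networks will rely on~(\ref{finite}) only.

\subsection{One neuron in a uniform background}

The function $F(u,v)=G(u,v,u)$ is the drift of a neuron in state $u$ when all
the others are in state $v$. Uniform solutions obey $\dot v=F(v,v)$. With
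$J=1-2v$, this is the equation $\dot J=P(J)$ of~\cite{LM}, where
\begin{equation}
P(J)=\Omega(1-J)-\omega(1+J)-\alpha J(1-\eps^2J)-\delta(1-J^2)(1-\eps^2J^2).
\end{equation}
Off the diagonal, $F$ is a cubic in $u$ with leading coefficient
$4\delta\eps q(v)$. This is where the sign of $\eps$ appears.

We collect some formulas for later use. Fix $0<v<1$, write $p=p(v)$ and
$q=q(v)$, and let the subscript $0$ denote evaluation at $u=v$. Then
\begin{equation}
d_0=2pq,\qquad D_0=\omega+(\alpha+\gamma v)d_0,\qquad
R_0=\Omega+\alpha(1-d_0)+\beta(1-v)d_0.
\label{diag}
\end{equation}
We have $d=d_0+(u-v)d_1$ and $H=H_0+(u-v)H_1$, with
\begin{equation}
d_1=\eps(p-q)=\eps^2(1-2v),\qquad H_1=pq+\eps pv-\eps qu,\qquad
H_1-ud_1=d_0-p\,q(u).
\label{slopes}
\end{equation}
Since $0\le d\le1$ at $u=0$ and at $u=1$,
\begin{equation}
d_1\le\frac{d_0}{v},\qquad d_1\le\frac{1-d_0}{1-v}.
\label{affine}
\end{equation}
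It follows that
\begin{equation}
F(u,v)=F(v,v)+(u-v)\bigl(B(u,v)-\Lambda_0\bigr),
\label{FB}
\end{equation}
where the {\it feedback} $B$ obeys
\begin{equation}
B(u,v)=\alpha d_1+4\delta(1-u)H_1+\beta(H_1-ud_1)
\le\frac{D_0-\omega}{v}+4\delta\bigl[(1-u)H_1-d_0\bigr].
\label{B}
\end{equation}

Everything will turn on the inequality
\begin{equation}
(1-u)H_1\le d_0.
\label{key}
\end{equation}
For $\eps\ge0$ it always holds, because $\eps v\le q$ gives $H_1\le d_0$. For
$\eps<0$ we have $H_1\le q(p+|\eps|u)$, so that it holds whenever
\begin{equation}
|\eps|\,\frac{u(1-u)}{1+u}\le p=\tfrac12(1-|\eps|)+|\eps|v.
\label{suff}
\end{equation}
The fraction on the left is at most $u$. Its maximum is $3-2\sqrt2$, reached at
$u=\sqrt2-1$. Hence~(\ref{key}) is true in each of the following cases:
\begin{equation}
u\le v,\qquad\mbox{or}\qquad v\ge3-2\sqrt2,\qquad\mbox{or}\qquad
\eps\ge\eps_\star.
\label{cases}
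\end{equation}

\subsection{Relaxation times}

We measure a pattern by its contrast $\Delta=\sup z-\inf z$. Let $v$ be the
mean of $z$, let $m(x)=u(x)-v$, and write
\begin{equation}
z(x,y)=v+m(x)+m(y)+\xi(x,y).
\end{equation}
The function $m$ has zero mean, and $\xi$ has zero mean in each variable. In
the supremum norm, $\max(\|m\|,\|\xi\|)$ lies between $\Delta/6$ and $2\Delta$.
Expanding~(\ref{kernel}) about $v$, with $B_0=B(v,v)$, we obtain
\begin{equation}
\dot v=F(v,v)+O(\Delta^2),\qquad
\dot m=-(\Lambda_0-B_0)m+O(\Delta^2),\qquad
\dot\xi=-\Lambda_0\xi+O(\Delta^2).
\label{three}
\end{equation}
A fixed point thus has only three relaxation rates. The global rate
$1/\tau_{\rm glob}=-P'(J)=\Lambda_0-2B_0$ and the single-synapse rate
$1/\tau_{\rm loc}=\Lambda_0$ are those of~\cite{LM}. The third, which governs
differences between neurons, is their average:
\begin{equation}
\frac1{\tau_{\rm pat}}=\Lambda_0-B_0
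=\frac12\left(\frac1{\tau_{\rm glob}}+\frac1{\tau_{\rm loc}}\right).
\label{meanlaw}
\end{equation}
In particular $\tau_{\rm pat}=2\tau_{\rm loc}$ at every critical or tricritical
point. The non-linear terms cannot restore a power law.

\result{1}{There is a $\Delta_0>0$, depending only on the parameters, such that
every solution of~(\ref{kernel}) either has $\Delta(t)\ge\Delta_0$ for all $t$,
or converges to a uniform fixed point. In the latter case, in terms of the
rates at that point,
\[
\limsup_{t\to\infty}\frac{\ln\Delta(t)}{t}
\le-\min\left(\frac1{\tau_{\rm pat}},\frac1{\tau_{\rm loc}}\right)\le-\omega.
\]}

Indeed, in one unit of time $\Delta$ grows by at most a constant factor, and
$v$ becomes bounded below by a positive constant because $D\ge\omega$. From
then on, $M=\max(\|m\|/v,\|\xi\|)$ is comparable to $\Delta$.
By~(\ref{three}), the linear decay rate of $m/v$ is
$\Lambda_0-B_0+F(v,v)/v=D_0/v-B_0$. By~(\ref{B}) and~(\ref{cases}), this is at
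least $\omega$, whether or not $v$ is a fixed point. Therefore
$\dot M\le-\omega M+CM^2$, and a contrast which is once small enough decays
exponentially.

We then have $\dot v=F(v,v)+o(1)$. At late times, a level where $F(v,v)\ne0$
can be crossed in one direction only. As the zeros are finite in number, $v$
converges to one of them. The last two equations of~(\ref{three}) now give the
stated rate.

\section{Dependence on parameters and phase diagram}
\label{diagram}

The remaining question is whether there are patterns which do not fade.
Stationary states of~(\ref{kernel}) are given by
\begin{equation}
z(x,y)=f\bigl(u(x),u(y)\bigr),\qquad
u(x)=\int_0^1f\bigl(u(x),u(y)\bigr)\,\dd y,\qquad f=\frac D\Lambda.
\label{stat}
\end{equation}
The values of $f$ lie in $[\omega/\Gamma,1-\Omega/\Gamma]$.

\result{2}{If $\eps\ge\eps_\star$, every stationary state of~(\ref{kernel}) is
uniform, for all rates obeying~(\ref{standing}). If $\eps<\eps_\star$,
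non-uniform stationary states exist for a non-empty open set of rates.}

\subsection{Above the threshold}

Assume $\eps\ge\eps_\star$. Put $\psi(u)=u$ if $\eps\ge0$, and
$\psi(u)=u(1-u)$ if $\eps<0$. We shall show that
$s(u,v)=(f(u,v)-u)/\psi(u)$ obeys
\begin{equation}
(u-v)\bigl(s(u,v)-s(v,v)\bigr)<0\qquad(0<u,v<1,\ u\ne v).
\label{cross}
\end{equation}

This is enough. Suppose that the infimum $u_-$ and the supremum $u_+$ of a
stationary profile differ. By~(\ref{stat}) and continuity, both
$s(u_\pm,u(y))$ have zero integral over $y$. But~(\ref{cross}) implies
\begin{equation}
s(u_+,v)<s(u_-,v)\qquad(u_-\le v\le u_+),
\label{ends}
\end{equation}
which is a contradiction. With the weight $\psi(u)=u$, this is a form of
Krasnosel'skii's sublinearity argument~\cite{kras}. The second weight is what
allows us to reach $\eps_\star$.

\subsubsection{Reduction to three inequalities}

Fix $u\ne v$, write $s=s(v,v)$, and define
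\begin{equation}
z_0=v+s\psi(v)=f(v,v),\quad z=u+s\psi(u),\quad
\chi=\frac{z-z_0}{u-v},\quad X=\frac{z_0}{v},\quad Y=\frac{1-z_0}{1-v}.
\end{equation}
Both $X$ and $Y$ are positive. We must show that $f(u,v)-z$ has the sign of
$v-u$. This difference equals $G(u,v,z)/\Lambda$. Since $G(v,v,z_0)=0$,
\begin{equation}
\frac{G(u,v,z)}{u-v}
=\alpha d_1+4\delta H_1(1-z)+\beta(H_1-zd_1)-\chi\Lambda_0.
\label{secant}
\end{equation}
Suppose that $\chi>0$ is written as $\chi=aX+bY$ with $a,b\ge0$. As
$\Lambda_0X=D_0/v$ and $\Lambda_0Y=R_0/(1-v)$, equation~(\ref{diag}) gives
\begin{equation}
\chi\Lambda_0>\alpha\left(a\,\frac{d_0}v+b\,\frac{1-d_0}{1-v}\right)
+4\delta\,ad_0+\beta(a+b)d_0.
\end{equation}
The inequality is strict because $\omega,\Omega>0$. So~(\ref{secant}) is
negative as soon as
\begin{align}
d_1&\le a\,\frac{d_0}v+b\,\frac{1-d_0}{1-v},\label{c1}\\
H_1(1-z)&\le ad_0,\label{c2}\\
H_1-zd_1&\le(a+b)d_0.\label{c3}
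\end{align}
The rates now enter only through $s$. By~(\ref{affine}),
condition~(\ref{c1}) is automatic when $a+b\ge1$.

\subsubsection{Excitatory networks}

Here $z=Xu>0$ and $\chi=X$. If $z\ge1$, then $u>v$ and $f(u,v)<z$, as required.
Assume therefore $z<1$. We know that $H_1\le d_0$, and~(\ref{slopes}) gives
\begin{equation}
H_1-zd_1=pq+\eps pv-\eps pz+\eps q(z-u)\le d_0+\eps q(z-u).
\end{equation}
If $X\le1$, then $z\le u$, and $a=1$, $b=0$ satisfy all three conditions.

If $X>1$, then $Y<1$. Take $a=1-z$ and $b=zX/Y$, so that
\begin{equation}
a+b=1+\frac{z(X-Y)}Y\ge1+u(X-Y).
\end{equation}
Conditions~(\ref{c1}) and~(\ref{c2}) hold. Finally $z-u=u(1-v)(X-Y)$ and
$\eps(1-v)\le p$. Thus $\eps q(z-u)\le d_0u(X-Y)$, which gives~(\ref{c3}).

\subsubsection{Inhibitory networks}

Now
\begin{equation}
X=1+s(1-v),\quad Y=1-sv,\quad
X'=\frac zu=1+s(1-u),\quad Y'=\frac{1-z}{1-u}=1-su,
\end{equation}
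and
\begin{equation}
\chi=1+s(1-u-v)=XY'+s^2u(1-v)=X'Y+s^2v(1-u).
\label{chi}
\end{equation}
If $z\ge1$, then $su\ge1>sv$, and so $u>v$. If $z\le0$, then
$s(1-u)\le-1<s(1-v)$, and so $u<v$. In both cases $f(u,v)-z$ has the required
sign. We may therefore assume $X',Y'>0$, whence $\chi>0$.

Set $k=(1-u)H_1/d_0$ and $l=p\,q(u)/d_0\ge0$. By~(\ref{key}) and~(\ref{cases}),
$k\le1$. This is the only use of $\eps\ge\eps_\star$. By the last identity
in~(\ref{slopes}), conditions~(\ref{c2}) and~(\ref{c3}) read respectively
\begin{equation}
a\ge kY',\qquad a+b\ge X'(1-l)-sk.
\label{c23}
\end{equation}

If $s\le0$, take $a=\chi/X$ and $b=0$. Then $a\ge Y'\ge1$, while
$X'(1-l)-sk\le X'-s=Y'$. All three conditions hold.

If $s>0$, let $k_+=\max(k,0)$, and take $a=k_+Y'$ and $b=(\chi-aX)/Y$.
By~(\ref{chi}), $b\ge0$ and
\begin{equation}
a+b=X'-sk_++\frac{s^2}Y\bigl[(1-k_+)v(1-u)+k_+u(1-v)\bigr]\ge X'-sk_+.
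\end{equation}
This proves~(\ref{c23}) when $k\ge0$. When $k<0$, we need $s|k|\le X'l$. This
holds because $X'=s+Y'>s$, while $-H_1\le|\eps|p$ and $|\eps|(1-u)\le q(u)$
give $|k|\le l$.

It remains to check~(\ref{c1}) for $s>0$. We may assume $v<\frac12$, since
otherwise $d_1\le0$. Put $\mu=(2-v)/(1-v)$. We have $d_1\le1-2v$,
$d_0\ge2v(1-v)$ and $(2-v)(1-2v)\le2(1-v)^2$, so that $d_0/v\ge\mu d_1$. In view
of~(\ref{affine}), it suffices to have $\mu a+b\ge1$. As $\chi=Y+s(1-u)$, this
amounts to
\begin{equation}
a(X-\mu Y)\le s(1-u).
\end{equation}
For $s\le1$ the left side is not positive, because $X\le2-v$ and $Y\ge1-v$. For
$s>1$ we have $0\le a\le1-u$ and $X-\mu Y\le X-Y=s$. This completes the proof
of~(\ref{cross}).

\subsection{Below the threshold}
\label{below}

We call a uniform fixed point $v$ {\it retentive} if
\begin{equation}
2B_0<\Lambda_0<\max_{0\le u\le1}B(u,v).
\label{ret}
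\end{equation}
The first inequality says that $v$ is attractive, with a finite
$\tau_{\rm glob}$. The second makes a single neuron bistable, as we now show.

At a fixed point $\Lambda_0=D_0/v$. By~(\ref{B}) and~(\ref{cases}), the
inequality $B(u,v)\ge\Lambda_0$ requires $\delta>0$, $\eps<\eps_\star$,
$v<3-2\sqrt2$ and $u>v$. It fails at $u=1$, where $F<0$. Under~(\ref{ret}), the
concave quadratic $B-\Lambda_0$ thus has two simple zeros in $(v,1)$. The
larger one, $u_\ast$, obeys
\begin{equation}
F(u_\ast,v)=0,\qquad\partial_uF(u_\ast,v)<0.
\label{ustar}
\end{equation}
A neuron in this state has many weak inputs. It is therefore less inhibited and
more active than the others, so that its weak synapses are copied more often.

A profile equal to $u_1$ on a set of measure $\phi$, and to $u_0$ elsewhere, is
stationary if
\begin{equation}
u_n=(1-\phi)f(u_n,u_0)+\phi f(u_n,u_1)\qquad(n=0,1).
\end{equation}
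At $\phi=0$ there is the solution $(u_0,u_1)=(v,u_\ast)$. Its Jacobian is
triangular, and invertible by~(\ref{ret}) and~(\ref{ustar}). The implicit
function theorem gives a non-uniform stationary state for every small $\phi>0$.

We finally show that~(\ref{ret}) can be met for every $\eps<\eps_\star$. Start
from the limiting case $\alpha=\beta=\omega=0$, $\delta=1$. Then $v=0$ is a
fixed point, with $\Lambda_0=\Omega$ and
\begin{equation}
B(u,0)=4q(0)(1-u)\bigl(p(0)+|\eps|u\bigr).
\end{equation}
We have $B(u,0)>2B(0,0)$ exactly when~(\ref{suff}) fails at $v=0$, as it does
for $u=\sqrt2-1$. Choose $\Omega$ strictly between these two values. The fixed
point is then a simple zero of $F(v,v)$, and it moves into $(0,1)$ when
$\omega$ is made slightly positive. The strict inequalities~(\ref{ret}) survive
this, and any further small change of the rates. This completes the proof of
Result~2.

\subsection{The extremal model}
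\label{extremal}

The numerical illustrations of~\cite{LM} use $\eps^2=1$, $\alpha=0$ and
$\delta=1$. Take $\eps=-1$ and $\beta=0$. Then
\begin{equation}
F(v,v)=(1-v)\bigl(\omega+8v^2(1-v)\bigr)-\Omega v,\qquad
B=4(1-u)\bigl((1-v)u+v(1-2v)\bigr).
\end{equation}
At a fixed point $\Lambda_0=\Omega/(1-v)$. An attractive fixed point with
$v<\frac12$ is therefore retentive exactly when
\begin{equation}
\Omega<(1-2v^2)^2.
\end{equation}

Consider $\omega=0.03$ and $\Omega=0.95$. This point lies strictly between the
two critical values $\Omega\approx0.883$ and $\Omega\approx1.248$ found
in~\cite{LM}. On $[0,0.05]$, the function $F(v,v)$ changes sign, and its
derivative is at most $16v-0.95<0$. The resulting fixed point is retentive,
since $(1-2v^2)^2>0.99$. Numerically $v\approx0.047$ and $u_\ast\approx0.58$.
These are also the probabilities that an ordinary neuron and a marked one are
active.

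\section{Learning and forgetting}
\label{landf}

We return to the stochastic network, with $N$ large but finite.

\subsection{Validity of the rate equations}
\label{lln}

We need a law of large numbers in the manner of Kurtz~\cite{kurtz}, which holds
for all neurons at once. Fix $\eta,T>0$, any initial configuration, and any set
$E$ of at least $N/3$ synapses. Let $z$ solve~(\ref{finite}) with $z(0)=n(0)$.
{\it With probability at least $1-\e^{-cN}$, the averages of $n(t)$ and $z(t)$
differ by at most $\eta$ for all $t\le T$, over $E$, over the whole network,
and over each of the $2N$ sets which define the $u_i$ and $w_i$.} Here $c>0$
depends only on $\eta$, $T$ and the parameters.

To see this, give each synapse an independent Poisson process of unit intensity
on $[0,T]\times[0,\Gamma]$. At a point $(t,\theta)$, the synapse becomes weak
if $\theta<D$ and strong if $\theta>\Gamma-R$. Define $\tilde n$ by the same
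rule, but with the deterministic rates computed from $z$. Its components are
independent, with mean $z$.

Let $\ell\ge1$ be a Lipschitz constant of the rates as functions of
$(u_i,w_i,u_j,w_j)$ in the maximum norm, and let
$\rho(t)=\eta\,\e^{16\ell(t-T)}$. Call a synapse spoilt once it has had a point
$(t,\theta)$ with $\theta$ within $\ell\rho(t)$ of either deterministic
threshold. Synapses are spoilt independently, with probability at most
$\rho(t)/4$ by time $t$.

Apply Hoeffding's inequality to each of our $2N+2$ sets. Outside an event of
exponentially small probability, the spoilt fraction is at most $\rho(t)/3$,
and the averages of $\tilde n$ and $z$ differ by at most $\rho(t)/3$. To obtain
this for all $t\le T$, use a fine time grid independent of $N$, and bound in
the same way the fraction of synapses with a point in each grid interval. Up to
and including the first time at which an average of $n$ departs from that of
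$z$ by $\rho(t)$, we have $n=\tilde n$ on unspoilt synapses. The departure is
then at most $2\rho(t)/3$, so there is no such time.

\subsection{Storage of static patterns}

Say that the network {\it displays} a profile $(\bar u_i)\in[0,1]^N$ with
tolerance $\eta$ if $|u_i-\bar u_i|\le\eta$ and $|w_i-\bar u_i|\le\eta$ for
every~$i$.

\result{3}{(a) Let $\eps\ge\eps_\star$ and $\theta>0$. There are $\eta,T,c>0$
such that, for large $N$ and from any initial configuration, any given profile
with $\max\bar u_i-\min\bar u_i\ge\theta$ is displayed with tolerance $\eta$
throughout $[0,T]$ with probability at most $\e^{-cN}$.

(b) Let $v$ be a retentive fixed point, and let $\eta>0$. There are
$\eta_0,\phi,c>0$ with the following property for large $N$. Let $S$ be any set
of at most $\phi N$ neurons, and put $\bar u_i=u_\ast$ on $S$ and $\bar u_i=v$
elsewhere. A network which initially displays this profile with tolerance
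$\eta_0$ displays it with tolerance $\eta$ for all $t\le\e^{cN}$, with
probability at least $1-\e^{-cN}$.}

\subsubsection{Impossibility of storage}

Suppose that the profile is displayed throughout $[0,T]$, and that the event of
Section~\ref{lln} occurs. The deterministic $u_i$ and $w_i$ then stay within
$2\eta$ of $\bar u_i$. Integrating~(\ref{finite}) and averaging over $j$ gives
\begin{equation}
\Bigl|\bar u_i-\frac1N\sum_jf(\bar u_i,\bar u_j)\Bigr|
\le C\left(\eta+\e^{-\kappa T}+N^{-1}\right).
\label{approx}
\end{equation}
When the right side is small, the profile lies in a fixed compact subinterval
of $(0,1)$. There, by compactness,~(\ref{ends}) holds with a uniform margin for
$u_+-u_-\ge\theta$. Average it over $v=\bar u_j$, with $u_\pm$ the extreme
values of the profile. The outcome contradicts~(\ref{approx}) for $\eta$ small
and $T,N$ large. This proves~(a).

\subsubsection{Stability of the background}

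For~(b), we first follow~(\ref{finite}) from any configuration in the following
box: $u_i$ and $w_i$ are within $\eta_0$ of $v$ for $i\notin S$, and within
$\eta_1$ of $u_\ast$ for $i\in S$. Let $\rho(t)$ be the largest deviation of
$u_i$ or $w_i$ from $v$ outside $S$. For $i,j\notin S$,
\begin{equation}
D_{ij}-\Lambda_{ij}v=b_1(w_i+w_j-2v)+b_2(u_i+u_j-2v)+O(\rho^2),
\end{equation}
where
\begin{equation}
b_1=d_1\bigl(\alpha+4\delta v(1-v)\bigr),\qquad
b_2=pq\bigl(\gamma(1-v)+\beta v\bigr).
\end{equation}
These coefficients add up to $B_0$. They are non-negative because $v<\frac12$.

Individual synapses do not start close to $v$, so we remove their transient by
setting $y_{ij}=z_{ij}-v-\e^{-\Lambda_0t}(z_{ij}(0)-v)$. Then $y_{ij}(0)=0$,
$|y_{ij}|\le2$, and
\begin{equation}
\dot y_{ij}=-\Lambda_0y_{ij}+(D_{ij}-\Lambda_{ij}v)
-(\Lambda_{ij}-\Lambda_0)(z_{ij}-v).
\end{equation}
Neurons of $S$ account for a fraction at most $3\phi$ of the terms in any $u_i$
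or $w_i$. Therefore
\begin{equation}
\rho\le Z=\eta_0\e^{-\Lambda_0t}+\max_{i,j\notin S}|y_{ij}|+6\phi.
\end{equation}
Since $|z_{ij}-v|\le\e^{-\Lambda_0t}+Z$ outside $S$, we obtain
\begin{equation}
\dot Z\le\bigl(2B_0-\Lambda_0+C\e^{-\Lambda_0t}+CZ\bigr)Z+6\Lambda_0\phi.
\end{equation}
Let $\nu=\frac12(\Lambda_0-2B_0)>0$. As long as $CZ\le\nu$, Gronwall's
inequality gives
\begin{equation}
\rho(t)\le Z(t)\le C\bigl(\eta_0\e^{-\nu t}+\phi\bigr).
\label{back}
\end{equation}
For small $\eta_0$ and $\phi$, this bound consequently holds at all times.

\subsubsection{Stability of the marked neurons}

Let $\hat D(w,u)$ and $\hat\Lambda(w,u)$ be the rates between a neuron in state
$(w,u)$ and one in state $(v,v)$. For $i\in S$, the pair $(w_i,u_i)$ obeys
\begin{equation}
\dot w=\hat D-\hat\Lambda w+O(\rho+\phi),\qquad
\dot u=\hat D-\hat\Lambda u+O(\rho+\phi).
\end{equation}
The unperturbed planar system has the fixed point $(u_\ast,u_\ast)$. In the
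coordinates $u$ and $w-u$ its Jacobian is triangular, with the negative
eigenvalues $\partial_uF(u_\ast,v)$ and $-\Lambda(u_\ast,v)$. For small
$\eta_1$, $\eta_0$ and $\phi$, and after decreasing $\nu$ if necessary, the
deviation of a marked neuron is therefore at most
\begin{equation}
C\bigl(\eta_1\e^{-\nu t}+\eta_0+\phi\bigr).
\label{marked}
\end{equation}

Use one constant $C\ge1$ in~(\ref{back}) and~(\ref{marked}). Choose
$\eta_1\le\eta/(4C)$ small, then $\eta_0=\eta_1/(8C)$ and $\phi=\eta_0/(8C)$,
and finally $T$ such that $C\e^{-\nu T}\le\frac14$. The deterministic solution
displays the profile with tolerance $\eta/2$ on $[0,T]$, and ends in the box of
half the initial size. Apply Section~\ref{lln} with accuracy $\eta_0/2$. Except
with probability $\e^{-c'N}$, the stochastic network keeps the tolerance $\eta$
and is back in the box at time $T$. The Markov property and a union bound over
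successive intervals prove~(b), with $c=c'/3$.

\subsubsection{Capacity and lifetime}

For $\eta<\frac12(u_\ast-v)$, the set $S$ is read without error by thresholding
the activities $p_i$. The number of admissible sets corresponds to
\begin{equation}
\bigl(-\phi\log_2\phi-(1-\phi)\log_2(1-\phi)+o(1)\bigr)N
\end{equation}
bits. All the while, every synapse flips at a rate of at least
$\min(\omega,\Omega)$. The lifetime is no more than exponential in $N$: in any
unit of time, spontaneous events alone leave all the synapses of a given neuron
in a prescribed state with probability at least $\e^{-CN}$.

The pattern can be learnt through the local signals of~\cite{LM}, which add to
the spontaneous rates. Apply them for one unit of time, with a large total
intensity. Let the depressing share of that intensity be $u_\ast$ on synapses
touching $S$, and $v$ elsewhere. The argument of Section~\ref{lln} is
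unaffected by such signals. Since $3\phi<\eta_0/2$, the network then displays
the profile with tolerance $\eta_0$, with probability exponentially close to
one.

\subsection{Forgetting in excitatory networks}

Result~3(a) leaves room for patterns which survive by changing forever. We now
exclude these too, for excitatory networks with small $\beta$. As $P(J)$
involves $\beta$ and $\gamma$ only through $\delta$, every mean-field equation
allowed by~(\ref{standing}) is realised by such a network.

\result{4}{Let $\eps\ge0$ and $r=\omega-3\beta>0$. Every solution
of~(\ref{kernel}) obeys $\Delta(t)\le C\e^{-rt}$. Moreover, for each $\eta>0$
there are $T,c>0$ with the following property for large $N$. Given any initial
configuration, any time $t\ge T$, and any set $E$ of at least $N/3$ synapses,
the fractions of weak synapses in $E$ and in the whole network differ by at
most $\eta$ at time $t$, with probability at least $1-\e^{-cN}$.}

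The set $E$ may for instance consist of the inputs of one neuron, or of the
synapses depressed by a stimulus.

\subsubsection{A neuron in an arbitrary environment}

Consider one neuron whose partners $y$ have prescribed, time-dependent
activities $p_y=1-q_y$ and weak fractions $v_y$, all in $[0,1]$. Its synapses
obey $\dot z_y=G$, with $G$ as in~(\ref{G}) and
\begin{equation}
u=\mean z,\qquad d=p(u)q_y+q(u)p_y,\qquad H=p(u)q_yu+q(u)p_yv_y.
\label{env}
\end{equation}
Brackets denote the average over $y$, and primes will denote derivatives in
$u$. A variation $h$ of $z$ obeys $\dot h=-\Lambda h+G'\mean h$. We measure it
in the one-variable cut norm~\cite{cut},
\begin{equation}
|h|_\square=\max\bigl(\mean{h_+},\mean{h_-}\bigr),
\end{equation}
where $h_\pm$ are the positive and negative parts of $h$. Negative feedback
cannot increase this norm. Indeed, if $\mean h\ge0$, the maximum is
$\mean{h_+}$, and $\partial_th_+\le-\kappa h_++G'_+\mean{h_+}$. The other case
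is symmetric, so that
\begin{equation}
\frac{\dd}{\dd t}|h|_\square\le\bigl(\mean{G'_+}-\kappa\bigr)|h|_\square.
\end{equation}

We have $ud'\le d$, because $d$ is affine and non-negative. Since $\eps\ge0$,
\begin{equation}
H-uH'=\eps q_yu^2+q(0)p_yv_y\ge0.
\end{equation}
Finally, $H'-d'z=p(u)q_y+\eps q_y(z-u)+\eps p_y(v_y-z)\le2$ and $H-dz\ge-1$.
With $Q=\mean{\alpha d+4\delta H(1-z)}$, these bounds give
\begin{equation}
u\mean{G'_+}\le Q+2\beta u,\qquad\dot u\ge\omega+Q-(\kappa+\beta)u.
\end{equation}
Hence $\mean{G'_+}-\kappa\le\dot u/u-r$, and $|h|_\square/u$ decays at a rate
of at least $r$.

After one unit of time, $u$ is bounded below and $|h|_\square$ has grown by at
most a constant factor. Integrating along a segment of initial conditions, we
find that the flow $\Phi_{t,t'}$ from time $t'$ to time $t$ has Lipschitz
constant $C\e^{-r(t-t')}$. Suppose now that two neurons, with synaptic
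variables in $[0,1]$, obey the equation in the same environment up to errors
bounded by $\zeta(t)$. Following $\Phi_{t,t'}(z(t'))$ as $t'$ goes from $0$ to
$t$ gives
\begin{equation}
|u(t)-\tilde u(t)|\le C\e^{-rt}+C\int_0^t\e^{-r(t-t')}\zeta(t')\,\dd t'.
\label{contract}
\end{equation}

In~(\ref{kernel}) all neurons share one environment, and $\zeta=0$. The rates
of any two synapses therefore differ by at most $C\e^{-rt}$. As
$\Lambda\ge\kappa>r$, the same is true of their values. This is the first
assertion of Result~4.

\subsubsection{The role of the orientations}

In~(\ref{finite}), define $z_{ii}$ by the same equation as the other entries.
Row $i$ then evolves in the common environment $(p(w_j),u_j)$, up to an error
$C(|w_i-u_i|+1/N)$. We have to control
\begin{equation}
w_i-u_i=\frac1N\sum_jA_{ij}z_{ij}+O(N^{-1/3}),
\label{inout}
\end{equation}
even when the initial configuration is correlated with the orientations.

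Fix $T,\theta>0$. The paths $(u_j(t),w_j(t))$ are uniformly Lipschitz on
$[0,T]$. The neurons can thus be divided into $K$ classes, with $K$ independent
of $N$, within which the paths differ by at most $\theta$. By~(\ref{finite}),
$z_{ij}(t)$ varies by at most $\e^{-\kappa t}+C\theta$ as $j$ ranges over a
class.

Call $i$ good if the sum of $A_{ij}$ over $j$ in each class is at most
$\theta N/K$ in absolute value. The bound on the norm of $A$ shows that all but
at most $K^3\theta^{-2}N^{1/3}$ neurons are good. For good $i$ and large
$N$,~(\ref{inout}) is $O(\e^{-\kappa t}+\theta)$. By~(\ref{contract}), the
values $u_i$ and $w_i$ of all good neurons agree to within
$C(\e^{-rt}+\theta)$.

Now let $i$ be any neuron. By~(\ref{finite}), $z_{ij}(t)$ varies by at most
$C(\e^{-rt}+\theta)$ over good $j$. So~(\ref{inout}) is $O(\e^{-rt}+\theta)$
for every $i$. A second use of~(\ref{contract}) and~(\ref{finite}) yields
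\begin{equation}
\max z_{ij}(T)-\min z_{ij}(T)\le C\bigl((1+T)\e^{-rT}+\theta\bigr),
\end{equation}
with $C$ independent of $T$ and $\theta$. Choose these to make the right side
smaller than $\eta/3$. Applying Section~\ref{lln} with accuracy $\eta/3$, from
the configuration at time $t-T$, completes the proof.

\section{Discussion}
\label{disc}

The mean synaptic strength is a poor guide to what this network remembers. The
power laws found in~\cite{LM} are unaffected by our analysis, but they belong
to one collective variable. Near a uniform state, a neuron controls only one
end of each of its synapses, and so receives only half of the feedback which
makes the whole network critical. This is the content of~(\ref{meanlaw}). To
hold a pattern, a neuron must make up the other half by changing its own
activity. Doubling the feedback in this way is possible only when the response
is inhibitory and steeper than~(\ref{star}).

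The example of Section~\ref{extremal} shows how large the difference can be.
The networks with $\eps=1$ and $\eps=-1$ have the same function $P(J)$, the
same fixed points and the same three relaxation rates. The first forgets every
pattern in a time of order one. The second holds an extensive amount of
information for a time exponential in $N$. No fine tuning is involved, since
all the conditions are strict inequalities. It has been argued on quite
different grounds that inhibitory connections are well suited to carry lasting
information~\cite{mongillo}.

Our results have some limits. The value of $\eps_\star$ belongs to the local
linear response~(\ref{resp}), and other response laws would need their own
analysis. For $\eps_\star\le\eps<0$, or for $\eps\ge0$ with
$\beta\ge\omega/3$, we have excluded static patterns, but not non-uniform
solutions which move forever. We have not determined the largest admissible
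load $\phi$. Finally, the network retains the one pattern written into it, with
a bit at each neuron. Whether the same mechanism can support the recall of
several patterns from partial cues remains open.

\end{document}
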